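\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cm}{{\sim}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\up}{\operatorname{up}}

\title{A self-extensional da Costa hierarchy:\\ Construction, complexity and the obstruction at $C_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of da Costa's paraconsistent calculi $C_n$, $1\le n<\omega$, becomes classical when the replacement property is imposed. We show that the hierarchy survives replacement from $n=2$ on, with its language and its explosion axioms unchanged, if propagation of well-behavedness is postulated for another formula, equivalent in $C_n$ to the original one. The resulting logics are paraconsistent, strictly decreasing and algebraizable in the sense of Lindenbaum--Tarski. They recover classical logic from assumptions on the variables and do not prove $\neg(\alpha\wedge\neg\alpha)$. With two further axioms, every level is \textsf{coNP}-complete, and the intersection of the levels is finitely axiomatizable and \textsf{coNP}-complete.

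The threshold is exact. No paraconsistent self-extensional logic in da Costa's language contains the axioms of $C_1$ other than propagation and recovers classical logic in this way, whatever formulas express well-behavedness. At higher levels, no such logic has a finite paraconsistent algebra as a model. We also show that the logic $\RC_1^{i2}$, recently proposed as a self-extensional substitute for $C_1$, proves $\neg(\alpha\wedge\neg\alpha)$ and has a greatest paraconsistent axiomatic extension, which is four-valued.
\end{abstract}

\section{Introduction}

A paraconsistent logic must tolerate contradictions, and it should also say when classical reasoning is safe. Da Costa's calculi $C_n$~\cite{dC}, from which the Logics of Formal Inconsistency (LFIs) developed~\cite{Tax,CC}, do this by means of a formula $\alpha^{(n)}$, read ``$\alpha$ is well-behaved''. One axiom makes well-behaved contradictions explosive, and three others propagate well-behavedness to compound formulas. Classical logic is therefore available as soon as the variables are assumed to be well-behaved. Da Costa also required that the law of non-contradiction $\neg(\alpha\wedge\neg\alpha)$ should not be provable.

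The best-known defect of these calculi is that provably equivalent formulas cannot be replaced by one another. Mortensen~\cite{Mor} showed that $C_1$ has no non-trivial quotient algebra, and Urbas~\cite{Urb} that replacement turns every $C_n$, $n<\omega$, into classical logic. The search for da Costa-like systems with replacement, that is, \emph{self-extensional} ones, goes back to Urbas and to Sylvan~\cite{Syl}. It has produced paraconsistent readings of the modal logics $\mathbf{S5}$ and $\mathbf{KTB}$~\cite{Bez,AZ}, which prove the law of non-contradiction. It has also produced the logic $\mathrm{RmbC}$ and its extensions~\cite{CCF,CFT}, some of which keep the explosion axiom of $C_1$ but give up propagation. Recently, Coniglio and Mallea~\cite{CM} found a paraconsistent extension $\RC_1^{i2}$ of $\mathrm{RmbC}$ with full propagation, and proposed the construction of a self-extensional analogue of the whole hierarchy.

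We construct such a hierarchy, and we determine at which level it can begin. We keep da Costa's language and all his axioms except those of propagation; call this calculus $C_n^-$. We then ask for a paraconsistent self-extensional extension in which some set of one-variable formulas, assumed of each variable, recovers classical logic. Our main result (Theorem~\ref{thm:threshold}) is that
\begin{center}
\emph{$C_n^-$ has such an extension if and only if $n\geq 2$.}
\end{center}
The work divides into three parts.

First, we establish the limits. For $n=1$, every choice of recovery formulas leads to collapse. For arbitrary $n$, each one of the original propagation axioms leads to collapse, and no choice of recovery formulas admits a finite paraconsistent algebra. In particular, a search through finite algebras cannot find the hierarchy. Nor can it be reached by strengthening $\RC_1^{i2}$: this logic proves the law of non-contradiction, and an arbitrary set of new axioms preserves its paraconsistency exactly when it is valid in one four-element algebra.

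Second, we construct the hierarchy. We define a formula $\theta_n(\alpha)$, a conjunction of four instances of da Costa's formula, which $C_n$ proves equivalent to $\alpha^{(n)}$. Let $\RC_n^\theta$ be obtained from $C_n^-$ by adding replacement and the propagation of $\theta_n$ through all connectives. Then
\[
\RC_2^\theta\supsetneq\RC_3^\theta\supsetneq\RC_4^\theta\supsetneq\cdots,
\]
and each of these logics is paraconsistent, recovers classical logic and does not prove the law of non-contradiction. All this remains true when $\alpha\to\neg\neg\alpha$ is added. The models are limits of finite Boolean algebras with a partially defined negation.

Third, we study the hierarchy $\RC_n^*$ obtained by adding two more axioms, which has the same properties. Although its members lack the finite model property, they are \textsf{coNP}-complete. Their intersection is also \textsf{coNP}-complete, and we give a finite axiomatization of it. For comparison, the calculus $C_\omega$ which da Costa placed at the end of his hierarchy is strictly weaker than the intersection of the $C_n$~\cite{Lim}.

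Section~\ref{sec:prelim} fixes the calculi and their algebraic semantics. Section~\ref{sec:limits} contains the limitative results, Section~\ref{sec:hierarchy} the construction, and Section~\ref{sec:complexity} the results on complexity and on the intersection. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic setting}

Except in our references to $\RC_1^{i2}$ and $\mathrm{RCi}$, formulas are built from $\wedge,\vee,\to,\neg$. A \emph{tautology} is a theorem of classical propositional logic. The calculus $C_{\min}$~\cite{Lim} extends classical positive logic by the schemas
\[
\alpha\vee\neg\alpha \qquad\text{and}\qquad (\mathrm{cf})\quad \neg\neg\alpha\to\alpha .
\]
The converse of $(\mathrm{cf})$ is denoted by $(\mathrm{ce})$.

By a \emph{logic} we mean a set $L$ of formulas that contains $C_{\min}$ and is closed under substitution and modus ponens. Consequence is local: $\Gamma\vdash_L\varphi$ means that $\varphi\in L$ or $(\gamma_1\wedge\dots\wedge\gamma_k)\to\varphi\in L$ for some $\gamma_i\in\Gamma$. The logic is \emph{paraconsistent} if $p,\neg p\nvdash_L q$, and it \emph{has a bottom} if some formula provably implies every formula. It is \emph{self-extensional} if its theorems are closed under the rule
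\[
\frac{\alpha\leftrightarrow\beta}{\neg\alpha\leftrightarrow\neg\beta}\quad(R_\neg),
\]
which is equivalent to the replacement property.

\subsection{Da Costa's calculi and the recovery of classical logic}

Put $\alpha^0=\alpha$, $\alpha^{j+1}=\neg(\alpha^j\wedge\neg\alpha^j)$ and $\alpha^{(n)}=\alpha^1\wedge\dots\wedge\alpha^n$. We use the following customary presentation of the calculi of~\cite{dC}.

\begin{definition}
For $1\le n<\infty$, the logic $C_n^-$ extends $C_{\min}$ by
\[
(\mathrm{bc}_n)\qquad \alpha^{(n)}\to(\alpha\to(\neg\alpha\to\beta)),
\]
and $C_n$ extends $C_n^-$ by the three schemas
\[
(\mathrm{P}_n^\#)\qquad (\alpha^{(n)}\wedge\beta^{(n)})\to(\alpha\#\beta)^{(n)},\qquad \#\in\{\wedge,\vee,\to\}.
\]
In addition, let $C_\infty^-$ extend $C_{\min}$ by
\[
\neg(\alpha\to\alpha)\to\beta \qquad\text{and}\qquad (\alpha\wedge\neg\alpha)\to\neg\neg(\alpha\wedge\neg\alpha),
\]
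and put $\alpha^{(\infty)}=(\alpha\wedge\neg\alpha)\to\neg(\alpha\to\alpha)$.
\end{definition}

All these logics have a bottom. For finite $n$, propagation through negation needs no axiom. Indeed, $(\mathrm{cf})$ gives $\neg\gamma^{j+1}\to(\gamma^j\wedge\neg\gamma^j)$, so $C_{\min}$ proves $\gamma^{(n)}\vee(\gamma\wedge\neg\gamma)$. Taking $\gamma=\neg\alpha$ and using $(\mathrm{cf})$ and $(\mathrm{bc}_n)$, we obtain
\begin{equation}\label{eq:negprop}
\vdash_{C_n^-}\alpha^{(n)}\to(\neg\alpha)^{(n)}.
\end{equation}

\begin{definition}\label{def:recovery}
A logic $L$ \emph{recovers classical logic} by a set $\Theta(p)$ of formulas in the single variable $p$ if, for every formula $\varphi$ with variables $p_1,\dots,p_k$,
\[
\varphi\text{ is a tautology}\quad\text{if and only if}\quad \Theta(p_1)\cup\dots\cup\Theta(p_k)\vdash_L\varphi .
\]
\end{definition}

This is da Costa's form of the derivability adjustment theorem; the version with finitely many premises follows by the deduction theorem. The logic $C_n$ recovers classical logic by $\{p^{(n)}\}$. The definition allows $\Theta$ to be infinite, and it does not ask that $\Theta$ propagate.

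\subsection{The algebraic semantics}

We write $\cm x$, $x\setminus y$ and $x\oplus y$ for Boolean complement, difference and symmetric difference.

\begin{definition}
A \emph{negation algebra} $\A$ is a Boolean algebra with a unary operation $\neg$ such that $x\vee\neg x=1$ and $\neg\neg x\le x$. In such an algebra we put
\[
t(x)=x\wedge\neg x,\qquad \Box x=\cm\neg x=x\setminus t(x),\qquad \Delta x=\Box x\vee\Box\cm x .
\]
An element $x$ is \emph{classical} if $t(x)=0$, that is, if $\neg x=\cm x$. The set of classical elements is denoted by $K(\A)$, or by $K$. The algebra is \emph{classical} if $K=A$, and \emph{paraconsistent} otherwise.
\end{definition}

These are the $\circ$-free reducts of the BALFIs of~\cite{CCF} that satisfy $(\mathrm{cf})$. Since $\neg0=1$ and $\neg1=\neg\neg0=0$, all the Boolean operations are term operations of our signature. Notice that $\Delta x=\cm t(x)\wedge\cm t(\cm x)$ and $\Box x=x\wedge\Delta x$. The operation $\Box$ need not be monotone.

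A formula is \emph{valid} in $\A$ if it always takes the value $1$. Let $L$ be a self-extensional logic with a bottom, and let $\mathsf V(L)$ be the variety of negation algebras validating $L$. The Lindenbaum--Tarski algebra of $L$ belongs to $\mathsf V(L)$. Hence, exactly as in~\cite{CCF}, the theorems of $L$ are the formulas valid in $\mathsf V(L)$. As the rules preserve validity, membership in $\mathsf V(L)$ can be checked on the axioms.

\begin{lemma}\label{lem:basic}
In every negation algebra:
\begin{enumerate}
\item[(i)] $t(\neg x)\le t(x)$, with equality if and only if $\neg\neg x=x$;
\item[(ii)] if $k\in K$, then $\cm k\in K$, and $\vartheta(k)=1$ for every tautology $\vartheta(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compare the disjoint joins $x=\Box x\vee t(x)$ and $\neg\neg x=\Box x\vee t(\neg x)$. If $k\in K$, then $\cm k=\neg k\in K$ by (i). Thus $\{0,1,k,\cm k\}$ is a subalgebra on which $\neg$ is the complement, and (ii) follows.
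\end{proof}

For $1\le n\le\infty$, an \emph{$n$-algebra} is a negation algebra validating $C_n^-$. Thus the $\infty$-algebras are defined by the identity
\begin{equation}\label{eq:exact}
\neg\neg t(x)=t(x).
\end{equation}
In an $\infty$-algebra,
\begin{equation}\label{eq:nonzero}
x\neq0\quad\text{implies}\quad\Box x\neq0,
\end{equation}
because $\Box x=0$ gives $x=t(x)$ and then $x=\neg\neg x=\neg1=0$. The next lemma shows that, under replacement, da Costa's index is a degree of nilpotency.

\begin{lemma}\label{lem:nilpotent}
For finite $n$, a negation algebra is an $n$-algebra if and only if it satisfies \eqref{eq:exact} and $t^{n+1}(x)=0$. For every $n\le\infty$, each $n$-algebra satisfies $x^{(n)}=\cm t(x)$.
\end{lemma}

\begin{proof}
Let $n$ be finite and put $\tau_j=t(x^j)$. Then $\tau_0=t(x)$ and $x^{j+1}=\neg\tau_j$, so $\tau_{j+1}=t(\neg\tau_j)\le t(\tau_j)$. Hence $\tau_j$ is the disjoint join of $\Box\tau_j$, $t(\tau_j)\setminus\tau_{j+1}$ and $\tau_{j+1}$. It follows that
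\[
\cm x^{(n)}=\bigvee_{j<n}\Box\tau_j\le t(x)
\qquad\text{and}\qquad
t(x)\wedge x^{(n)}=\tau_n\vee\bigvee_{j<n}\bigl(t(\tau_j)\setminus\tau_{j+1}\bigr).
\]
Axiom $(\mathrm{bc}_n)$ says that the last element is $0$. In that case $x^{(n)}=\cm t(x)$, $\tau_{j+1}=t(\tau_j)$ for $j<n$, and $t^{n+1}(x)=\tau_n=0$. By Lemma~\ref{lem:basic}(i), the equation $\tau_1=t(\tau_0)$ is \eqref{eq:exact}. Conversely, \eqref{eq:exact} gives $\tau_{j+1}=t(\tau_j)$ for all $j$, since each $\tau_j$ is a value of $t$. Then $t(x)\wedge x^{(n)}=t^{n+1}(x)$. Finally, $x^{(\infty)}=\cm t(x)$ by definition.
\end{proof}

\section{Replacement and the limits of paraconsistency}\label{sec:limits}

\subsection{The case of \texorpdfstring{$C_1$}{C1}}

Two lemmas are needed. The first extracts an identity from the recovery of classical logic. The second isolates the part of an algebra that lies close to one non-classical element.

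\begin{lemma}\label{lem:recovery}
Let $L\supseteq C_n^-$ be a self-extensional logic that recovers classical logic. Then there is a tautology $\vartheta(p)$ such that $\mathsf V(L)$ satisfies
\begin{equation}\label{eq:R}
\vartheta(x)\wedge\vartheta(y)\wedge t(x\wedge y)=0 .
\end{equation}
In any negation algebra satisfying \eqref{eq:R} for a tautology $\vartheta$, the set $K$ is a Boolean subalgebra.
\end{lemma}

\begin{proof}
Each member of $\Theta(p)$ follows from $\Theta(p)$, and so is a tautology. The tautology $(p\wedge q)^{(n)}$ follows from a finite part of $\Theta(p)\cup\Theta(q)$. Let $\vartheta$ be the conjunction of $p\to p$ and the members of $\Theta$ involved. Then \eqref{eq:R} holds by Lemma~\ref{lem:nilpotent}. By \eqref{eq:R} and Lemma~\ref{lem:basic}(ii), $K$ is closed under meets and complements.
\end{proof}

\begin{lemma}\label{lem:ideal}
Let $K$ be a subalgebra of a Boolean algebra $A$, and let $x\in A\setminus K$. Put
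\[
I=\{k\in K: k\wedge x\in K\},\qquad M=\{x_0\oplus i: x_0\in\{0,1,x,\cm x\},\ i\in I\}.
\]
Then $M$ is a Boolean subalgebra, and $\pi(x_0\oplus i)=x_0$ defines a Boolean homomorphism from $M$ onto $\{0,1,x,\cm x\}$ with kernel $I$. Moreover, for $y\in M$:
\begin{enumerate}
\item[(i)] if $\pi(y)\in\{0,1\}$, then $y\in K$;
\item[(ii)] if $\pi(y)\in\{x,\cm x\}$, then every $k\in K$ with $k\le y$ belongs to $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $I$ is closed under joins, and under meets with $x$, with $\cm x$ and with elements of $K$. So it is an ideal of the Boolean algebra generated by $K\cup\{x\}$. It contains none of $1,x,\cm x$, since $x\notin K$. Therefore $0,1,x,\cm x$ lie in four different cosets, whose union is $M$. This proves the first assertion, and (i) is clear. For (ii), write $y=x_0\oplus i$. The element $k\setminus i$ of $K$ lies below $x_0$, so its meet with $x$ is either itself or $0$. Hence $k\setminus i\in I$, and $k=(k\setminus i)\vee(k\wedge i)\in I$.
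\end{proof}

\begin{theorem}[Collapse at the first level]\label{thm:one}
Every $1$-algebra that satisfies \eqref{eq:R} for some tautology $\vartheta$ is classical. Consequently, no self-extensional extension of $C_1^-$ that recovers classical logic is paraconsistent.
\end{theorem}

\begin{proof}
Suppose that $x\notin K$. By Lemma~\ref{lem:recovery}, we may form $I$, $M$ and $\pi$ as in Lemma~\ref{lem:ideal}. Let $y\in M$. Since $t^2(y)=0$, the element $t(y)$ is classical, and it lies below $y$. By (i) and (ii) of that lemma, $t(y)\in I$. Hence
\[
\neg y=\cm y\oplus t(y)\in M\qquad\text{and}\qquad\pi(\neg y)=\cm\pi(y).
\]
Thus $M$ is closed under $\neg$, and $\pi$ is a homomorphism onto a classical algebra. Put $e=\vartheta(x)$. As $\vartheta$ is a tautology, $\pi(e)=1$, that is, $\cm e\in I$. In other words, $e\in K$ and $x\setminus e\in K$.

Now $\vartheta(e)=1$, so \eqref{eq:R} with $y=e$ gives $e\wedge t(x\wedge e)=0$. But $t(x\wedge e)\le e$, whence $x\wedge e\in K$. Then $x=(x\wedge e)\vee(x\setminus e)\in K$, a contradiction. The second assertion follows from Lemma~\ref{lem:recovery} and completeness.
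\end{proof}

\begin{remark}
Without recovery there is no collapse: the logic $\mathrm{RCi}$ of~\cite{CCF} is paraconsistent and self-extensional, and it proves the axioms of $C_1^-$. It also matters that well-behavedness is expressed in da Costa's language. Any negation algebra can be given a new primitive operator that propagates, by putting $\circ0=\circ1=1$ and $\circ x=0$ elsewhere.
\end{remark}

\subsection{Obstructions at every level}

The following result shows what any solution for $n\ge2$ has to look like. Item (i) refines Urbas's theorem. For $\vee$ and $\to$, its proof follows the arguments given for $n=1$ in~\cite[Section~3.2]{CM}.

\begin{proposition}\label{prop:every}
Let $n$ be finite, and let $L\supseteq C_n^-$ be paraconsistent and self-extensional.
\begin{enumerate}
\item[(i)] $L$ proves none of the three schemas $(\mathrm P_n^\#)$.
\item[(ii)] If $L$ recovers classical logic, then every finite member of $\mathsf V(L)$ is classical. In particular, $L$ lacks the finite model property.
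\item[(iii)] If $L$ recovers classical logic by a single formula $\vartheta$, then it proves neither $\vartheta(p)\vee p$ nor $\vartheta(p)\vee\neg p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The schema $(\mathrm P_n^\#)$ says that $t(x\#y)\le t(x)\vee t(y)$. Since $x\vee y=(x\to y)\to y$, the schema for $\to$ implies the one for $\vee$. Apply the latter to $x=\Box x\vee t(x)$. As $t(\Box x)$ is disjoint from $t(x)$, we get $t(x)=t^2(x)$, and so $t(x)=t^{n+1}(x)=0$.

Now assume the schema for $\wedge$. We have $\cm t(x)=x^1\wedge\dots\wedge x^n$, and $t(x^j)\le t(x)$ by the proof of Lemma~\ref{lem:nilpotent}. Hence $t(\cm t(x))\le t(x)$, which forces $t(\cm t(x))=0$. So $t(x)\in K$ for all $x$, and the algebra is a $1$-algebra. It satisfies \eqref{eq:R} with $\vartheta(p)=p^{(n)}$, and is therefore classical by Theorem~\ref{thm:one}.

(ii) If $a$ is an atom, then $t(a)\in\{0,a\}$, so $t(a)=0$ by nilpotency. Thus the Boolean subalgebra $K$ contains every atom.

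(iii) Recovery of the tautology $(p\to\neg(p\to p))^{(n)}$ gives $\vartheta(x)\wedge t(\cm x)=0$. The first formula would give $t(\cm x)\le\cm x\le\vartheta(x)$, and so $t(\cm x)=0$ for all $x$. The second would give $\Box x\le\vartheta(x)$. Then \eqref{eq:R} yields $\Box x\wedge\Box y\wedge t(x\wedge y)=0$, which is $(\mathrm P_n^\wedge)$.
\end{proof}

\subsection{The case of \texorpdfstring{$\RC_1^{i2}$}{RC1i2}: a four-valued bound}

One may instead give up da Costa's explosion axiom. This is the route taken by $\RC_1^{i2}$, a logic with a primitive connective $\circ$. We need only the following facts from~\cite{CM}. The logic, and each of its axiomatic extensions, is complete for its algebraic models. These are negation algebras with an operation $\circ$ satisfying, among other conditions,
\begin{equation}\label{eq:i2}
x\wedge\circ x=\Box x,\qquad \circ x\le\circ\neg x,\qquad \circ x\wedge\circ y\le\circ(x\#y)\quad(\#\in\{\wedge,\vee,\to\}).
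\end{equation}
One of them is the algebra $\mathbf B_4$ on the Boolean algebra $\{0,a,b,1\}$:
\[
\begin{array}{|c|cccc|}
\hline
x&0&a&b&1\\ \hline
\neg x&1&1&1&0\\
\circ x&1&0&0&1\\ \hline
\end{array}
\]
From \eqref{eq:i2} we get $\circ1=\circ0=1$, then $\circ x=\circ\cm x$, and finally $\circ x=\Delta x$. So $\circ$ can be eliminated. We also get
\begin{equation}\label{eq:W}
\Box x\wedge\Box y\le\Box(x\wedge y)\wedge\Box(x\to y).
\end{equation}
The results below use only this inequality. The first one shows that it hides a normal modal operator.

\begin{lemma}\label{lem:normal}
Let $\A$ be a negation algebra satisfying \eqref{eq:W}. Then:
\begin{enumerate}
\item[(i)] $\neg t(x)=1$ for every $x$;
\item[(ii)] $\A$ has a subalgebra $\A_0$ which contains $\Box x$ for every $x\in A$, and on which $\Box$ preserves finite meets.
\end{enumerate}
\end{lemma}

\begin{proof}
By $x\vee y=(x\to y)\to y$, we also have $\Box x\wedge\Box y\le\Box(x\vee y)$. Now $\cm(x\wedge y)$ equals each of $x\to\cm y$, $y\to\cm x$ and $\cm x\vee\cm y$. Distributing $\Delta x\wedge\Delta y$ into four meets, we obtain $\Delta x\wedge\Delta y\le\Delta(x\wedge y)$. Hence, for every ultrafilter $w$, the set $E_w=\{x:\Delta x\in w\}$ is a Boolean subalgebra. Moreover, $(\mathrm{cf})$ gives
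\begin{equation}\label{eq:B}
\cm y\le\Box\cm\Box y\le\Delta\Box y .
\end{equation}
In particular, $y\notin w$ implies $\Box y\in E_w$.

(i) Let $c=\Box t(x)$ and $z=x\setminus c$. By \eqref{eq:B}, $\Box x\le\cm t(x)\le\Delta c$. So $\Box x\le z\wedge\Delta z=\Box z$, and therefore $x=\Box z\vee t(x)$. Suppose that an ultrafilter $w$ contains $c$. Then $t(x)\in E_w$, and $\Box z\in E_w$ because $z\notin w$. Thus $x\in E_w$, which is impossible since $t(x)\in w$. Hence $c=0$.

(ii) Let $A_0$ consist of all $s$ such that $u\wedge s\in E_w$ whenever $w$ is an ultrafilter and $u\in E_w\setminus w$. This is a Boolean subalgebra. To see that it contains $\Box x$, fix such $w$ and $u$, and put $c=\Box\cm u$. Then $c\in w$, $u\wedge c=0$, and $u\le\Delta c$ by \eqref{eq:B}. Let $y_1=x\setminus c$, and let $y_2$ be whichever of $x\vee\cm c$ and $\cm x\vee\cm c$ is not in $w$. The sets $\{c,x\}$ and $\{c,y_1,y_2\}$ generate the same Boolean subalgebra, so
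\[
\Delta c\wedge\Delta x=\Delta c\wedge\Delta y_1\wedge\Delta y_2 .
\]
Since $u\wedge y_1=u\wedge x$ and $u\le y_2$, it follows that $u\wedge\Box x=u\wedge\Box y_1\wedge\Box y_2$. This element is in $E_w$, because $y_1,y_2\notin w$.

Thus $A_0$ is closed under $\neg$. Let $s_1\le s_2$ in $A_0$, and let $\Box s_1\in w$. Taking $u=\cm s_1$, we get $\cm s_2=u\wedge\cm s_2\in E_w$, and so $\Box s_2\in w$. Hence $\Box$ is monotone on $A_0$, and by \eqref{eq:W} it preserves finite meets there.
\end{proof}

For normal $\Box$, the next theorem is the known fact that the logic of the two-element cluster is the greatest normal extension of $\mathbf{KTB}$ in which $p\to\Box p$ fails (see~\cite{KKMS}). We include the short argument as Case~1.

\begin{theorem}\label{thm:four}
Let $\A$ be a paraconsistent negation algebra satisfying \eqref{eq:W}. Then every formula valid in $\A$ is valid in $\mathbf B_4$.
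\end{theorem}

\begin{proof}
\emph{Case 1: $\A_0$ has a non-classical element $x_0$.} By Lemma~\ref{lem:normal}, \eqref{eq:B} and the J\'onsson--Tarski representation~\cite{BRV}, we may regard $\A_0$ as an algebra of subsets of a reflexive symmetric graph, with the usual $\Box$ and $\Diamond=\cm\Box\cm$. View a subset as a two-coloring, and put
\[
z_k=\cm\Delta x_k,\qquad x_{k+1}=x_k\oplus(\Diamond z_k\setminus z_k).
\]
The set $z_k$ consists of the endpoints of the two-colored edges of $x_k$. These edges keep their colors in $x_{k+1}$. Each point of $\Diamond z_k\setminus z_k$ has a neighbor in $z_k$ of its own color, and changes color. Hence $z_{k+1}\supseteq\Diamond z_k$. Fix a point $o\in z_0$; then $z_k$ contains the ball of radius $k$ around $o$.

Let $g$ be the Boolean homomorphism from $\mathbf B_4$ to $\A_0$ with $g(a)=x_k$. For each element $c$ of $\mathbf B_4$, the sets $\Box g(c)$ and $g(\Box c)$ agree on $z_k$. Let $v$ be a valuation in $\mathbf B_4$. By induction, if negations are nested at most $j\le k$ times in $\varphi$, then the value of $\varphi$ under $p\mapsto g(v(p))$ agrees with $g(v(\varphi))$ on the ball of radius $k-j$. Take $k=j+1$. The ball of radius $1$ contains both colors, so validity of $\varphi$ in $\A$ implies $v(\varphi)=1$.

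\emph{Case 2: $\A_0$ is classical.} Then $\Box y\in K$ for every $y\in A$. By \eqref{eq:W} and Lemma~\ref{lem:basic}(ii), $K$ is a Boolean subalgebra. Apply Lemma~\ref{lem:ideal} to some $x\notin K$. If $\pi(y)\in\{0,1\}$, then $\neg y=\cm y$. Otherwise $\Box y\in I$, so $\neg y\in M$ and $\pi(\neg y)=1$. Thus $M$ is a subalgebra of $\A$, and $\pi$ maps it homomorphically onto a copy of $\mathbf B_4$.
\end{proof}

\begin{corollary}\label{cor:i2}
The logic $\RC_1^{i2}$ proves $\neg(\alpha\wedge\neg\alpha)$, and so it loses paraconsistency when any $(\mathrm{bc}_n)$ is added. Its extension by an arbitrary set of axiom schemas is paraconsistent if and only if these schemas are valid in $\mathbf B_4$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:normal}(i), every $\alpha^j$ with $j\ge1$ is a theorem, which gives the first assertion. The second follows from Theorem~\ref{thm:four}, since $\circ=\Delta$ in all models and $\mathbf B_4$ is paraconsistent.
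\end{proof}

\section{A self-extensional hierarchy}\label{sec:hierarchy}

\subsection{The calculi}

For $2\le n\le\infty$, consider the abbreviations
\[
\cm_n\alpha=\neg\alpha\wedge\alpha^{(n)},\qquad
\Delta_n\alpha=\alpha^{(n)}\wedge(\cm_n\alpha)^{(n)},\qquad
\theta_n(\alpha)=\Delta_n\alpha\wedge\Delta_n(\alpha\leftrightarrow\Delta_n\alpha).
\]
For finite $n$, the first is da Costa's strong negation.

\begin{definition}
The logic $\RC_n^\theta$ is the least self-extensional logic containing $C_n^-$ and the propagation schemas
\[
\theta_n(\alpha)\to\theta_n(\neg\alpha),\qquad
(\theta_n(\alpha)\wedge\theta_n(\beta))\to\theta_n(\alpha\#\beta)\quad(\#\in\{\wedge,\vee,\to\}).
\]
The logic $\RC_n^*$ is the least self-extensional logic containing $\RC_n^\theta$ and
\begin{align*}
(\mathrm{r1})\qquad&\theta_n(\alpha)\to\bigl(\neg\beta\leftrightarrow\neg(\beta\wedge\theta_n(\alpha))\bigr),\\
(\mathrm{r2})\qquad&\theta_n(\alpha)\vee\bigl(\neg\beta\leftrightarrow\neg(\beta\vee\theta_n(\alpha))\bigr).
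\end{align*}
\end{definition}

The last two axioms allow the truth value of $\theta_n(\alpha)$ to be used inside a negation. The propagation axioms, in turn, are only a rewording of da Costa's as far as $C_n$ can tell.

\begin{proposition}
For finite $n$, $C_n$ proves $\theta_n(\alpha)\leftrightarrow\alpha^{(n)}$. Hence every axiom of $\RC_n^\theta$ is a theorem of $C_n$.
\end{proposition}

\begin{proof}
The formula $\theta_n(\alpha)$ is a conjunction of four formulas $\gamma^{(n)}$, where each $\gamma$ is built from $\alpha$ and one of them is $\alpha$. All four follow from $\alpha^{(n)}$ by $(\mathrm P_n^\#)$ and \eqref{eq:negprop}.
\end{proof}

In an $n$-algebra, $\cm_n$ and $\Delta_n$ are interpreted by $\cm$ and $\Delta$. So $\theta_n$ is interpreted by an operation that does not depend on $n$, namely
\[
\theta(x)=\Delta x\wedge\Delta x',\qquad\text{where}\quad x'=(x\leftrightarrow\Delta x)=\Box x\vee t(\cm x).
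\]
Observe that $(\cm x)'=\cm(x')$ and $x\wedge x'=\Box x$. Consequently,
\begin{equation}\label{eq:theta}
\theta(x)=\bigl(x\wedge\Box(x')\bigr)\vee\bigl(\cm x\wedge\Box((\cm x)')\bigr).
\end{equation}

\begin{definition}
An $n$-algebra is \emph{standard} if $K$ is a Boolean subalgebra and $\Box(x')\le\cm x$ for every $x\notin K$.
\end{definition}

\begin{proposition}\label{prop:standard}
For $2\le n\le\infty$, the theorems of $\RC_n^*$ are the formulas valid in all standard $n$-algebras.
\end{proposition}

\begin{proof}
In a standard algebra, $\theta(x)=1$ for $x\in K$, and $\theta(x)=0$ for $x\notin K$ by \eqref{eq:theta}. The propagation axioms, $(\mathrm{r1})$ and $(\mathrm{r2})$ follow at once.

Conversely, it suffices to show that each subdirectly irreducible member of $\mathsf V(\RC_n^*)$ is standard. Let $e=\theta(x)$. By $(\mathrm{r1})$ and $(\mathrm{r2})$, the relations $y\wedge e=z\wedge e$ and $y\vee e=z\vee e$ are congruences. Their intersection is the identity, so one of them is the identity, and $e\in\{0,1\}$. Since $\theta(x)=1$ exactly when $x\in K$, we have $\theta(x)=0$ outside $K$. Now \eqref{eq:theta} gives the required inequality, and propagation shows that $K$ is a Boolean subalgebra.
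\end{proof}

\subsection{Partial models and their completion}

By Proposition~\ref{prop:every}(ii), for finite $n$ a paraconsistent standard $n$-algebra is infinite. We shall define its negation one element at a time. At each stage, the values already chosen impose two bounds on a value $\Box z$ still to be chosen: $(\mathrm{cf})$ gives a lower bound, and standardness gives an upper bound.

\begin{definition}\label{def:partial}
Let $B$ be a finite non-trivial Boolean algebra, $K$ a subalgebra, $K\subseteq D\subseteq B$, and $\neg\colon D\to B$ a function. Define $t(x)$ and $\Box x$ for $x\in D$ as before, and put $x'=\Box x\vee t(\cm x)$ when both $x$ and $\cm x$ are in $D\setminus K$. For $z\in B$, let
\begin{align*}
\lo(z)&=\bigvee\{\cm x: x\in D,\ \neg x=z\},\\
\up(z)&=z\wedge\bigwedge\{\cm x: x,\cm x\in D\setminus K,\ x'=z\}.
\end{align*}
We call $\langle B,K,D,\neg\rangle$ a \emph{partial model} if:
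\begin{enumerate}
\item[(P1)] for $x\in D$, we have $x\vee\neg x=1$, and $t(x)=0$ if and only if $x\in K$;
\item[(P2)] for $z\in D$, we have $\lo(z)\le\Box z\le\up(z)$;
\item[(P3)] if $x\in D$ and $y=t(x)\in D$, then $\neg y\in D$ and $\neg\neg y=y$;
\item[(P4)] for $z\in B\setminus D$, we have $\lo(z)<\up(z)$.
\end{enumerate}
\end{definition}

As in \eqref{eq:nonzero}, (P3) implies that $\Box x\ne0$, and so $t(x)<x$, for $x\in D\setminus K$. We may therefore define the \emph{height} of an element of $B$ recursively:
\[
h(x)=\begin{cases}0,&x\in K,\\ 1+h(t(x)),&x\in D\setminus K,\\ 2,&x\notin D.\end{cases}
\]
The last clause anticipates the next lemma, and it is the reason why the construction needs $n\ge2$.

\begin{lemma}[One-step extension]\label{lem:step}
Let $\langle B,K,D,\neg\rangle$ be a partial model and $z\in B\setminus D$. There is a partial model $\langle B_1,K_1,D_1,\neg\rangle$ such that $B$ is a subalgebra of $B_1$, $K_1\cap B=K$, $D_1\cap B=D\cup\{z\}$, and the new negation extends the old one. Heights in $B$ are unchanged, and the new elements have height at most $2$.
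\end{lemma}

\begin{proof}
By (P4), there is an atom $r\le\up(z)\setminus\lo(z)$. Obtain $B_1$ by splitting $r$ into three atoms $r_1,r_2,r_3$. The \emph{trace} of $x\in B_1$ is the set $\{i:r_i\le x\}$. The elements of $B$ are those of trace $\emptyset$ or $\{1,2,3\}$.

Let $K_1$ be generated by $K$ and $r_3$. Its elements are $k\vee r_3$ and $k\setminus r_3$ for $k\in K$. Hence $K_1\cap B=K$, and the elements of $K_1\setminus K$ have trace $\{3\}$ or $\{1,2\}$. On them we let $\neg$ be the complement. Next put $c=\lo(z)\vee r_1$, so that $c\le\up(z)\le z$, and define $\neg$ on four more elements:
\[
\begin{array}{|l|c|c|c|}
\hline
x&\text{trace of }x&\neg x&t(x)\\ \hline
z&\{1,2,3\}&\bar z&y\\
\bar z=\cm c&\{2,3\}&z&y\\
y=z\setminus c&\{2,3\}&\bar y&r_3\\
\bar y=\cm y\vee r_3&\{1,3\}&y&r_3\\ \hline
\end{array}
\]
Here $\bar z=y\vee\cm z\neq y$, because $z\neq1$. So these four elements are distinct and lie outside $D\cup K_1$. Let $D_1=D\cup K_1\cup\{z,\bar z,y,\bar y\}$. Notice that $\neg$ is an involution of $D_1\setminus D$. Conditions (P1) and (P3) follow from this and from the table. Also $h(y)=h(\bar y)=1$ and $h(z)=h(\bar z)=2$, which gives the assertion about heights. It remains to compute the new bounds $\lo_1$ and $\up_1$.

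\smallskip\noindent
\textbf{Fact 1.} \emph{We have $\lo_1(x)=\Box x$ on $D_1\setminus D$, $\lo_1(x)=\lo(x)$ on $B\setminus\{z\}$, and $\lo_1(x)=0$ elsewhere.}

Indeed, the old values of $\neg$ lie in $B$, and the new ones form the involution just mentioned. The only element that can have both old and new preimages is $z$, and $\lo_1(z)=\lo(z)\vee\cm\bar z=c=\Box z$.

\smallskip\noindent
\textbf{Fact 2.} \emph{We have $\up_1(x)=\up(x)$ on $B$, $\up_1(x)=x$ on $D_1\setminus B$, and $\up_1(x)\ne0$ for every $x\notin B$.}

The complements of $\bar z$, $y$ and $\bar y$ have trace $\{1\}$ or $\{2\}$, so they are not in $D_1$. Therefore the only possible new complementary pair in $D_1\setminus K_1$ is $\{z,\cm z\}$. If $\cm z\notin D$, there is nothing more to prove. Otherwise $\cm z\in D\setminus K$, so both $t(\cm z)$ and $\Box\cm z$ are non-zero. The two new constraints fall on
\[
z'=c\vee t(\cm z)\qquad\text{and}\qquad(\cm z)'=y\vee\Box\cm z .
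\]
The first element has trace $\{1\}$. The second has trace $\{2,3\}$ and lies strictly between $y$ and $\bar z$. So neither belongs to $B\cup D_1$. Finally, $\up_1(z')=t(\cm z)\neq0$ and $\up_1((\cm z)')=y\neq0$.

\smallskip
Conditions (P2) and (P4) follow from Facts 1 and 2, together with $\Box z=c\le\up(z)$.
\end{proof}

\begin{theorem}[Completion]\label{thm:completion}
Let $2\le n<\infty$, and let $\langle B,K,D,\neg\rangle$ be a partial model in which all heights are at most $n$. Then there is a standard $n$-algebra which has $B$ as a Boolean subalgebra and whose negation extends the given one. If $\neg$ is an involution of $D$, this algebra can be chosen to validate $(\mathrm{ce})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} until every element of $B$ has a negation. Do the same for the finite algebra so obtained, and so on. Let $\A$ be the union of this chain. Its negation is total, and any finitely many elements lie in the domain at some stage.

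By (P1), $x\vee\neg x=1$. By (P2), $\cm x\le\lo(\neg x)\le\Box\neg x$, that is, $\neg\neg x\le x$. Condition (P3) gives \eqref{eq:exact}. All heights remain at most $n$, so $t^n(x)$ is classical and $t^{n+1}(x)=0$. By Lemma~\ref{lem:nilpotent}, $\A$ is an $n$-algebra.

By (P1), $K(\A)$ is the union of a chain of Boolean subalgebras. If $x\notin K(\A)$, then (P2) gives $\Box(x')\le\up(x')\le\cm x$. So $\A$ is standard. The last assertion holds because each step defines $\neg$ as an involution of $D_1\setminus D$.
\end{proof}

\subsection{Paraconsistency and strictness}

\begin{example}\label{ex:seed}
Let $2\le n<\infty$, and let $B$ have the $n+2$ atoms $e,e_0,\dots,e_n$. Put $x_i=e_i\vee\dots\vee e_n$ and $K=\{0,1,e_n,\cm e_n\}$. Let $\neg$ be the complement on $K$, and for $0\le i<n$ define:
\[
\begin{array}{|c|c|c|}
\hline
x&\neg x&t(x)\\ \hline
x_i&\cm e_i&x_{i+1}\\
\cm e_i&x_i&x_{i+1}\\ \hline
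\end{array}
\]
These $2n$ elements are distinct and lie outside $K$; together with $K$ they form $D$. They all contain $e_n$, so no two of them are complementary, and $\up(z)=z$ for every $z$. Since $\neg$ is an involution of $D$, we have $\lo(z)=\Box z$ on $D$ and $\lo(z)=0$ outside $D$. So this is a partial model, and $h(x_i)=h(\cm e_i)=n-i$.

Theorem~\ref{thm:completion} provides a standard $n$-algebra $\A_n$ validating $(\mathrm{ce})$, in which
\[
t^n(x_0)=e_n\neq0\qquad\text{and}\qquad\neg(x_0\wedge\neg x_0)=\cm e_1\neq1 .
\]
\end{example}

\begin{theorem}[The hierarchy]\label{thm:hierarchy}
For $2\le n<\infty$, let $L_n$ be $\RC_n^\theta$ or $\RC_n^*$, with or without $(\mathrm{ce})$ as an additional axiom, the same choice being made for all $n$. Then:
\begin{enumerate}
\item[(i)] $L_n$ is paraconsistent and does not prove $\neg(p\wedge\neg p)$;
\item[(ii)] $L_n$ recovers classical logic by $\{\theta_n(p)\}$;
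\item[(iii)] $L_{n+1}\subsetneq L_n$, and $L_{n+1}$ does not prove $(\mathrm{bc}_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:standard}, $\A_n\in\mathsf V(L_n)$. This proves (i).

For (ii), let $v$ be a valuation in a member of $\mathsf V(L_n)$, and let $w$ be an ultrafilter containing $\theta(v(p_1)),\dots,\theta(v(p_k))$. By propagation, $w$ contains $\theta(v(\psi))$, and so omits $t(v(\psi))$, for every formula $\psi$ in these variables. Hence membership of $v(\psi)$ in $w$ is a classical valuation on such formulas, and $w$ contains the value of every tautology $\varphi(p_1,\dots,p_k)$. By completeness, $\theta_n(p_1),\dots,\theta_n(p_k)\vdash_{L_n}\varphi$. The converse holds because the two-element algebra validates $L_n$ and $\theta_n(p)$.

For (iii), every $n$-algebra is an $(n+1)$-algebra by Lemma~\ref{lem:nilpotent}, and in it $\theta_n$ and $\theta_{n+1}$ have the same interpretation. So $\mathsf V(L_n)\subseteq\mathsf V(L_{n+1})$. The algebra $\A_{n+1}$ refutes $(\mathrm{bc}_n)$, since $t^{n+1}(x_0)\ne0$ there.
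\end{proof}

Theorems~\ref{thm:one} and~\ref{thm:hierarchy} together give the announced result.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $1\le n<\infty$. The logic $C_n^-$ has a paraconsistent self-extensional extension in the same language that recovers classical logic if and only if $n\ge2$.
\end{theorem}

\begin{remark}
Da Costa's own propagation axioms survive as rules on theorems. If $L_n$ proves $\alpha^{(n)}$ and $\beta^{(n)}$, then it proves $(\alpha\#\beta)^{(n)}$, because $K$ is a Boolean subalgebra in every model.
\end{remark}

\section{The deductive limit and computational complexity}\label{sec:complexity}

Decidability of $\RC_n^*$ cannot be obtained from finite algebras, as it is for the logics treated in~\cite{CM}. We use finite partial algebras that can be completed, an idea that goes back to Evans~\cite{Ev}.

\subsection{Extracting a partial model}

A finite fragment of a standard algebra need not satisfy (P4), since its two bounds may coincide and force a further value of $\neg$. The main point of the next lemma is that only linearly many values can be forced.

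\begin{lemma}\label{lem:extract}
Let $2\le n\le\infty$, let $\A$ be a non-trivial standard $n$-algebra, and let $S\subseteq A$ have at most $s$ elements. There is a partial model $\langle B,K,D,\neg\rangle$ such that $B$ is a Boolean subalgebra of $\A$, $S\subseteq D$, and $\neg$ is the restriction of the negation of $\A$. Moreover:
\begin{enumerate}
\item[(i)] if $n$ is finite, then $|D\setminus K|\le2s(2n+1)$ and all heights are at most $n$;
\item[(ii)] if $n=\infty$, then $|D\setminus K|\le2s$ and all heights are at most $2s+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a finite set $X\subseteq A\setminus K(\A)$, let $B$ be the Boolean subalgebra generated by $S\cup X\cup\neg[X]$, and put $K=B\cap K(\A)$ and $D=X\cup K$. Condition (P1) holds. As $\A$ is standard, we have
\begin{equation}\label{eq:bounds}
\lo(z)\le\Box z\le\up(z)\qquad\text{for every }z\in B,
\end{equation}
where $\Box z$ is computed in $\A$. So (P2) holds as well.

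Start with $X=S\setminus K(\A)$. Call $x\in X$ \emph{loose} if $\neg x\notin X\cup K(\A)$. We show that a failure of (P3) or (P4) provides an element $z$ whose addition to $X$ reduces the number of loose elements.

\emph{Suppose that (P3) fails at $y=t(x)$.} Since $\neg\neg y=y$ in $\A$, this means that $y\in X$ is loose. Add $z=\neg y$. Afterwards, neither $y$ nor $z$ is loose.

\emph{Suppose that (P4) fails at $z$.} By \eqref{eq:bounds} and \eqref{eq:nonzero}, $\lo(z)=\Box z\neq0$. So the set $F=\{x\in D:\neg x=z\}$ is non-empty, and $\neg z=\bigwedge F$. As $z\notin D$, the members of $F$ belong to $X$ and are loose. They cease to be loose when $z$ is added. If $|F|\ge2$, the number of loose elements drops even if $z$ is loose. If $|F|=1$, then $\neg z\in F$, so $z$ is not loose and the number drops again.

Initially at most $s$ elements are loose. So we reach a partial model after at most $s$ additions. Since $t$ is strictly decreasing on $X$, heights are at most $|X|+2$. This proves (ii).

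For (i), modify the procedure. Whenever it puts an element $z$ into $X$, initially or later, add also the non-classical elements among $t^j(z)$ and $\neg t^j(z)$ for $1\le j\le n$. By \eqref{eq:exact}, none of these is loose, so the count above is unaffected. By Lemma~\ref{lem:basic}(i), $t(\neg t^j(z))=t^{j+1}(z)$. Hence $D$ is closed under $t$, and its elements have height at most $n$. The remaining elements have height $2\le n$.
\end{proof}

\begin{theorem}[The deductive limit]\label{thm:limit}
A formula with $s$ subformulas is a theorem of $\RC_\infty^*$ if and only if it is a theorem of $\RC_{2s+2}^*$. Moreover,
\[
\RC_\infty^*=\bigcap_{2\le n<\infty}\RC_n^*,
\]
so this intersection is finitely axiomatizable with modus ponens and $(R_\neg)$.
\end{theorem}

\begin{proof}
Every standard $n$-algebra is a standard $\infty$-algebra, so $\RC_\infty^*\subseteq\RC_n^*$. Conversely, let $v(\varphi)\ne1$ in a standard $\infty$-algebra. Apply Lemma~\ref{lem:extract}(ii) to the values of the subformulas of $\varphi$, and then Theorem~\ref{thm:completion}. We obtain a standard $(2s+2)$-algebra in which the same assignment gives every subformula the same value.
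\end{proof}

\subsection{\textsf{coNP}-completeness}

The algebra $B$ of Lemma~\ref{lem:extract} may have exponentially many atoms. As in Vardi's treatment of non-normal modal logics~\cite{Var}, it is enough to keep a few atoms that separate the relevant elements.

\begin{theorem}\label{thm:conp}
For each $n$ with $2\le n\le\infty$, the set of theorems of $\RC_n^*$ is \textsf{coNP}-complete.
\end{theorem}

\begin{proof}
Recovery of classical logic is a polynomial reduction from the tautology problem, and the proof of Theorem~\ref{thm:hierarchy}(ii) also applies to $n=\infty$. It remains to give certificates for non-theorems $\varphi$.

\emph{Certificate.} It describes a partial model with $B=\wp(W)$ by means of a finite set $W$, the partition of $W$ into the atoms of $K$, and the list of pairs $(x,\neg x)$ for $x\in D\setminus K$. It also contains an assignment to the variables of $\varphi$. We require that all heights be at most $n$, that all subformulas take values in $D$, and that the value of $\varphi$ be different from $W$.

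\emph{Verification.} Call an element \emph{listed} if it is $0$, $1$, the value of a subformula, or one of $x$, $\cm x$, $\neg x$, $t(x)$ and (when defined) $x'$ for some $x\in D\setminus K$. If $z$ is not listed, then $\up(z)=z\neq0$. Moreover, either $z\in K$ and $\lo(z)=z$, or $z\notin D$ and $\lo(z)=0$. So (P1)--(P4) need only be checked on listed elements. These conditions, the heights and the values of the subformulas can all be computed in polynomial time.

\emph{Soundness.} By Theorem~\ref{thm:completion}, a certificate yields a standard $n$-algebra refuting $\varphi$. For $n=\infty$, apply that theorem with any finite bound $\geq 2$ on the heights.

\emph{Existence of a short certificate.} Let $\varphi$ be a non-theorem. By Proposition~\ref{prop:standard} and Lemma~\ref{lem:extract}, it is refuted in a partial model with heights at most $n$ and with $|D\setminus K|$ linear in the length of $\varphi$. Let $Y$ consist of the listed elements $z$ together with their bounds $\lo(z)$ and $\up(z)$. Choose a set $W$ of atoms of $B$ that contains:
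\begin{itemize}
\item for any two distinct members of $Y$, an atom below their symmetric difference;
\item for each $z\in Y\setminus K$, two atoms below the same atom of $K$, exactly one of which is below $z$.
\end{itemize}
Quadratically many atoms suffice. The map $\rho(z)=\{r\in W:r\le z\}$ is a Boolean homomorphism onto $\wp(W)$. It is injective on $Y$, and for $z\in Y$ we have $\rho(z)\in\rho[K]$ if and only if $z\in K$. Hence $\neg\rho(x)=\rho(\neg x)$ is well defined on $\rho[D]$. For listed $z$, it also follows that $\rho(z)\in\rho[D]$ if and only if $z\in D$, and that the bounds of $\rho(z)$ are $\rho(\lo(z))$ and $\rho(\up(z))$. Strict inequalities between these bounds are preserved by injectivity on $Y$. Therefore $\langle\wp(W),\rho[K],\rho[D],\neg\rangle$ is a partial model, with the same heights on listed elements, and it refutes $\varphi$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

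The collapse of da Costa's hierarchy under replacement has two different causes. For $n\ge2$, it depends on the formula chosen for the propagation axioms, and it disappears when that formula is exchanged for a suitable equivalent one. For $n=1$, the explosion axiom makes every contradiction $x\wedge\neg x$ a classical element. Over $C_{\min}$, this already prevents any definable recovery of classical logic in a paraconsistent self-extensional system.

Some questions are left open. Our decision procedure and our description of the limit use $(\mathrm{r1})$ and $(\mathrm{r2})$. We do not know whether the logics $\RC_n^\theta$ are decidable, or whether their intersection is $\RC_\infty^\theta$. The algebras we construct are countable, and we have not determined whether the hierarchy is complete for the neighborhood semantics of~\cite{CCF}. Finally, it would be natural to study first-order versions, with $\theta_n$ propagating through the quantifiers.

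\end{document}
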